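# Pricing Social Visibility under Free Riding: A Four-Hop Threshold in Connected Undirected Networks with Open Supply

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zheng, Xie and Lui price a service in which the operator of an online social network links a few suppliers to every paying requester and charges for each user brought within $\tau$ hops. These links also help the requester's friends, who may then prefer not to pay. We ask how much of the revenue predicted without free riding survives in equilibrium. We consider connected undirected networks with $n$ requesters, known valuations and *open supply*, meaning that any user can be hired as a supplier. For $2\le\tau\le4$, a posted price and supplier set computed in polynomial time retain a constant fraction of the revenue in every equilibrium. For each fixed $\tau\ge5$, the worst-case loss of posted pricing is a factor $\Theta(n)$. If the operator can make personal offers, the worst-case loss is $\Theta(n^{1-1/\lceil\tau/4\rceil})$ for each fixed $\tau\ge2$. We also determine how these losses fall as the diameter grows, and show that for $\tau\ge5$ the best revenue from personal offers is NP-hard to approximate within $n^{1/2-\epsilon}$.

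## I. Introduction

On an online social network (OSN), content travels from its author to friends, to their friends, and onward for some number $\tau$ of hops. Zheng, Xie and Lui [1] proposed that the operator sell this reach. The operator hires a few *suppliers*, makes each of them follow every paying *requester*, and charges for each user that a requester newly reaches. In their model, a requester buys whenever his valuation is at least the price.

That rule compares buying with receiving nothing. However, a link to a buyer also shortens the paths to the buyer's friends, who obtain part of the service for free. As we will see, the supplier set that is optimal in [1] can lose a factor of $n$ in equilibrium, where $n$ is the number of requesters. This leads to our question: *How much revenue can the operator keep when requesters can free ride on each other's links?*

The operator has an unusual remedy, because the choice of suppliers determines how far the benefit spills over. A user exactly $\tau-1$ hops from the suppliers gains sight of the buyers and of nobody else. The operator would therefore like to place the suppliers at just this distance from their audience. There are two difficulties. One supplier set must serve all requesters, and moving a supplier away from one audience may bring it too close to another.

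We study connected undirected networks in which valuations are known and any user can be hired. Our contributions are:

- We formulate the requesters' game and show that it always has a pure equilibrium.
- We give a posted pricing algorithm that loses a factor $O(\tau\log\tau)$ whenever the diameter is at least $2\tau-3$. For $\tau\le4$, this covers every network in which there is anything to sell. For $\tau\ge5$, lowering the diameter bound by one allows a loss of $\Omega(n)$.
- For personal offers and fixed $\tau$, we show that the worst-case loss is $\Theta(n^{1-1/\lceil\tau/4\rceil})$, and we find the exponent under every lower bound on the diameter. Approximating the best personal offers within $n^{1/2-\epsilon}$ is NP-hard for $\tau\ge5$.
- We extend the guarantees, in expectation, to users who are available only with some probability.

## II. Model & Problem Formulation

### A. The Social Visibility Model

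**Online social network.** The OSN is a connected undirected graph on a set $\mathcal U$ of users. Let $D$ denote distance in this original graph, with $D(v,\emptyset)=\infty$, and let $B(z,\rho)=\{v:D(v,z)\le\rho\}$. A user is visible to those within $\tau$ hops.

We assume $\tau\ge2$, since nothing spills over when $\tau=1$. We also assume that the diameter is at least a given integer $\Delta\ge\tau+1$. The choice $\Delta=\tau+1$ is no restriction, because otherwise everyone is already visible to everyone.

**The service.** There is a set $\mathcal R\subseteq\mathcal U$ of $n$ requesters. Requester $r$ has a known valuation $p_r\in[0,1]$ per new viewer. The operator selects a supplier set $\mathcal M$ with $|\mathcal M|\le b$. As in [1], it adds a one-way link from each supplier to each member of the buyer set $\mathcal A\subseteq\mathcal R$.

Until Section IV we assume *open supply*: every user, including a requester, is willing to be a supplier. A user who holds both roles is treated as two separate decision makers, and loops are omitted.

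A path that uses new links must first reach $\mathcal M$ along old links and must finally leave $\mathcal A$ along old links. Hence the new distance from $v$ to $r$ is
$$\min\{D(v,r),\;D(v,\mathcal M)+1+D(r,\mathcal A)\}.\tag{1}$$
A buyer $r$ therefore gains the viewers
$$\mathcal N_r(\mathcal M)\triangleq\{v: D(v,r)\ge\tau+1,\ D(v,\mathcal M)\le\tau-1\}.$$
We write $I_r(\mathcal M)\triangleq|\mathcal N_r(\mathcal M)|$.

**Exclusive viewers.** Let $d_r\triangleq D(r,\mathcal A\setminus\{r\})$ be the distance from $r$ to the nearest other buyer, and define
$$X_r(\mathcal M,d)\triangleq|\{v\in\mathcal N_r(\mathcal M):D(v,\mathcal M)\ge\tau-d\}|.$$
By (1), $X_r(\mathcal M,d_r)$ counts the viewers that $r$ gains only if he buys. We call them *exclusive*. The function $X_r(\mathcal M,d)$ is nondecreasing in $d$ and equals $I_r(\mathcal M)$ for $d\ge\tau$.

### B. Pricing under Free Riding

**The pricing schemes.** A buyer $r$ pays $\pi_rI_r(\mathcal M)$. Under a *posted price*, the scheme of [1], all requesters are offered the same $\pi_r=p$. Under *personal offers*, the operator chooses who receives an offer and at what price. The operator in [1] keeps a fixed fraction of the payments. This fraction cancels in all our ratios, so we call the total payment the *revenue*.

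**Requesters' decision model.** The advantage of buying over declining is
$$p_rX_r(\mathcal M,d_r)-\pi_rI_r(\mathcal M).\tag{2}$$

**Definition 1.** A buyer set is an *equilibrium* if (2) is nonnegative for every buyer and nonpositive for every other requester who has an offer.

**Theorem 1.** *For every supplier set and all offers, an equilibrium exists and can be found in polynomial time.*

**Problem 1 (Pricing under free riding).** Select $\mathcal M$ with $|\mathcal M|\le b$, together with the prices, to maximize equilibrium revenue.

We compare against the optimal revenues of the two schemes when free riding is ignored:
$$\mathrm{OPT}\triangleq\max_{p,\mathcal M}\ p\sum_{r:p_r\ge p}I_r(\mathcal M),\qquad \mathrm{OPT}^+\triangleq\max_{\mathcal M}\sum_rp_rI_r(\mathcal M).$$
The first is the objective of [1], and $\mathrm{OPT}\le\mathrm{OPT}^+$. The *loss* of a scheme is its benchmark divided by the equilibrium revenue that the operator can obtain. All our bounds hold for every equilibrium, so equilibrium selection plays no role.

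**Example.** Let $\tau=3$ and $b=1$. Take a clique of $n$ requesters of valuation 1, all joined to the first vertex of a path $v_1,\dots,v_8$. Attach $Z\ge2n$ leaves, called fans, to $v_6$.

The unique optimal supplier in the model of [1] is $v_6$, and $\mathrm{OPT}=n(Z+5)$. With two or more buyers, however, only $v_4$ and $v_8$ are exclusive. The equilibrium revenue is thus at most $Z+5$. If the operator hires a fan instead, each requester has $Z+1$ exclusive viewers even when all the others buy. Almost all the revenue is restored.

The example also shows that some assumption on supply is needed: if only $v_6$ can be hired, the loss is $n$. Connectivity is needed too, since a clique of requesters plus one isolated user has loss $n$.

## III. Algorithms for Pricing under Free Riding

We first establish the limits of both schemes and then design algorithms that meet them. *All proofs are in the Appendix.* Throughout, let
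$$L\triangleq\max\left\{1,\left\lceil\frac{2\tau+1-\Delta}{4}\right\rceil\right\},\qquad c\triangleq8\tau-12.$$
Note that $L=\lceil\tau/4\rceil$ when $\Delta=\tau+1$, and that $L=1$ exactly when $\Delta\ge2\tau-3$.

### A. Hardness Analysis

**Theorem 2.** *Let $\tau\ge5$ and let $n\ge4$ be even. There is an instance with $b=1$ and diameter at least $2\tau-4$ in which every equilibrium, under every posted price and supplier set, has revenue at most $8\,\mathrm{OPT}/n$.*

**Theorem 3.** *Suppose $L\ge2$ and $n=K^L$ for an integer $K\ge2$. There is an instance with unit valuations and diameter at least $\Delta$ in which, for every $b$, every equilibrium under any supplier set and personal offers has revenue at most $2L\cdot\mathrm{OPT}/n^{1-1/L}$.*

Theorems 2 and 3 hold for an operator with unlimited computing power. For fixed $\tau$, both networks have size polynomial in $n$. The same construction also gives a computational barrier.

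**Theorem 4.** *For fixed $\tau\ge5$ and $\epsilon>0$, it is NP-hard to approximate the best revenue from personal offers within $n^{1/2-\epsilon}$, even with $b=1$ and unit valuations.*

**Our approach.** Any nonnegative combination of the functions $I_r$ is a weighted coverage function. The greedy algorithm used in [1] therefore attains a fraction $1-1/e$ of its maximum over sets of size at most $b$ [2]. We start from this greedy set, move it away from its audience with a subroutine `Slide`, and set prices that the exclusive viewers alone justify.

### B. Design & Analysis of `Slide`

Fix a root $z$. Let $P(z)=z$, and for $u\ne z$ let $P(u)$ be a neighbor of $u$ that is closer to $z$. We move the suppliers toward $z$ in lockstep. Deleting alternate bands of suppliers first leaves gaps, one of which eventually passes over each viewer.

**Algorithm 1:** `Slide`$(\mathcal M,z)$

1. Set $g=2\tau-3$.
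2. For $i\in\{0,1\}$, let $\mathcal M^i=\{s\in\mathcal M:\lfloor D(s,z)/g\rfloor\equiv i \pmod 2\}$.
3. Return the sets $P^t(\mathcal M^i)$ for $i\in\{0,1\}$ and $0\le t<2g$.

**Lemma 1.** *Algorithm 1 returns at most $c$ sets, each of size at most $|\mathcal M|$. For every user $v$ with $D(v,\mathcal M)\le\tau-1$, some returned set $\mathcal M'$ satisfies*
$$\min\{\tau-1,D(v,z)\}\le D(v,\mathcal M')\le\tau-1.$$

Lemma 1 says that a viewer can be pushed as far away as the root is, up to the edge of the suppliers' reach. The number of sets depends on neither $b$ nor the network.

### C. Design & Analysis of `PostedPrice`

Given $\mathcal M$, let $\hat p_r=p_rX_r(\mathcal M,1)/I_r(\mathcal M)$, with $\hat p_r=0$ if $I_r(\mathcal M)=0$. By (2), requester $r$ buys at any price below $\hat p_r$, whatever the others do. Define
$$Q(\mathcal M)\triangleq\max_\pi\ \pi\sum_{r:\hat p_r\ge\pi}I_r(\mathcal M).$$
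The maximum is attained at one of the $\hat p_r$. Posting $0.99$ times this price earns at least $0.99\,Q(\mathcal M)$ in every equilibrium.

**Algorithm 2:** `PostedPrice`

1. For each $p\in\{p_r:r\in\mathcal R\}$, compute the greedy set $\hat{\mathcal M}_p$ for $\sum_{r:p_r\ge p}I_r$.
2. Among all sets returned by `Slide`$(\hat{\mathcal M}_p,z)$, over all $p$ and $z\in\mathcal U$, select one with the largest $Q$.
3. Post $0.99$ times its maximizing price.

**Theorem 5.** *Algorithm 2 runs in polynomial time and earns at least $\mathrm{OPT}/(2cn)$ in every equilibrium. If $\Delta\ge2\tau-3$, and in particular if $\tau\le4$, it earns at least*
$$\frac{\mathrm{OPT}}{7c\ln(7c)}$$
*in every equilibrium.*

The number four arises as follows. Some two users are at least $\tau+1$ apart, so every viewer is at least $\lceil(\tau+1)/2\rceil$ hops from one of them. This reaches $\tau-1$ exactly when $\tau\le4$.

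A loss linear in $\tau$ is unavoidable even when the diameter is large. Join a clique of $n\ge\tau$ requesters of valuation 1 to one end of a path with at least $4\tau$ users, and let $b=1$. Then $\mathrm{OPT}=n(2\tau-1)$, while no equilibrium earns more than $2n$.

### D. Design & Analysis of `PersonalOffers`

Define $W(\mathcal A,\mathcal M)\triangleq\sum_{r\in\mathcal A}p_rX_r(\mathcal M,d_r)$.

**Lemma 2.** *Under either scheme, an equilibrium $\mathcal A$ has revenue at most $W(\mathcal A,\mathcal M)$. Conversely, for every $\mathcal A$, $\mathcal M$ and $\lambda\in(0,1)$, there are personal offers whose unique equilibrium has revenue $\lambda W(\mathcal A,\mathcal M)$.*

If valuable requesters are spread out, the operator can sell to many who are far apart. If many are close together, their center is far from all their new viewers and is a good root for `Slide`. We try both possibilities at every scale.

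A *$\rho$-net* of a set is a maximal subset whose pairwise distances exceed $\rho$. We construct nets by scanning users in a fixed order.

**Algorithm 3:** `PersonalOffers`

1. Compute the greedy set $\hat{\mathcal M}$ for $\sum_rp_rI_r$. Put $w_r=p_rI_r(\hat{\mathcal M})$ and $\mathcal R_w=\{r:w_r\ge w\}$.
2. For each positive $w\in\{w_r\}$, each $\rho\in\{0,2,\dots,2L-2\}$ and each $z\in\mathcal U$, list the pairs $(\mathcal A,\mathcal M)$ in which:
   - $\mathcal A$ is the $\rho$-net of $\mathcal R_w$ or of $\mathcal R_w\cap B(z,\rho+2)$;
   - $\mathcal M$ is returned by `Slide`$(\hat{\mathcal M},z)$.
3. Select a listed pair with the largest $W$, and make the offers of Lemma 2 with $\lambda=0.99$.

**Theorem 6.** *Algorithm 3 runs in polynomial time, and its unique equilibrium earns at least*
$$\frac{\mathrm{OPT}^+}{5c\,n^{1-1/L}}.$$

Theorem 6 matches the exponent of Theorem 3. For $5\le\tau\le8$, it also shows that the exponent $1/2$ in Theorem 4 is optimal. Combining the upper and lower bounds gives our main result.

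**Corollary 1.** *Fix $\tau\ge2$ and $\Delta\ge\tau+1$. Over connected undirected networks with open supply, diameter at least $\Delta$, at most $n$ requesters and any budget $b$, the worst-case losses are:*

| | Posted price | Personal offers |
|---|---|---|
| $\Delta\ge2\tau-3$ (always true if $\tau\le4$) | $\Theta(1)$ | $\Theta(1)$ |
| $\Delta\le2\tau-4$ | $\Theta(n)$ | $\Theta(n^{1-1/L})$ |

## IV. Algorithms for Random Supply

In the experiments of [1], the suppliers are a random sample of the users. Suppose, in this spirit, that the operator observes a random set $\mathcal S$ of available users, which does not depend on the prices. We modify Algorithms 2 and 3 by intersecting each set returned by `Slide` with $\mathcal S$ before evaluating it.

**Theorem 7.** *Suppose each user belongs to $\mathcal S$ with probability at least $\sigma>0$. Then Theorems 5 and 6 hold for the expected revenue of the modified algorithms, with $c$ replaced by $c/\sigma$.*

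Theorem 7 needs no independence between users. Its benchmarks are still those of an operator who can hire anyone and faces no free riding.

## V. Related Work

The service and the greedy choice of suppliers come from Zheng, Xie and Lui [1], whose requesters ignore spillovers. We know of no earlier revenue guarantee for this service that accounts for free riding. Anagnostides et al. [3] study equilibrium participation by paid contributors, which corresponds to the supplier side of the market.

Our game is a local public goods game. Bramoullé and Kranton [4] related equilibria of such games to maximal independent sets, and Papadimitriou and Peng [5] showed that deciding the existence of pure equilibria is hard in directed networks. Angulo [6] studies cost division when the public benefit depends on connectivity.

The closest work on pricing is by Feldman, Kempe, Lucier and Paes Leme [7]. They approximate optimal prices for a locally public good with private valuations, for complete graphs, for regular graphs, and for general graphs with uniform valuations. Their spillover graph is fixed, whereas our seller reshapes it by choosing suppliers. This is what permits a guarantee against the revenue without spillovers, even when the requesters form a clique. Selling a deliberately weaker product recalls the damaged goods of Deneckere and McAfee [8], where the purpose is price discrimination.

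Several tools are borrowed. The scan in Theorem 1 follows Plesník's method for weighted centers [9]. The bands in `Slide` are in the spirit of Baker's layering [10]. Counting by nested nets is standard for doubling metrics [11], and our lower-bound network is modeled on the Fréchet embedding of a metric into $\ell_\infty$.

## VI. Conclusions

In connected undirected networks with open supply and known valuations, free riding costs the operator only a constant factor when visibility extends at most four hops. For each fixed $\tau\ge5$, the worst-case loss is $\Theta(n)$ for a posted price and $\Theta(n^{1-1/\lceil\tau/4\rceil})$ for personal offers. We leave open directed networks, private valuations, and whether the factor $\ln(7c)$ in Theorem 5 is needed.

## Appendix: Proofs

### A. Equilibria

**Proof of Theorem 1.** Requesters with no offer, or with $\pi_r>p_r$, decline. This is always a best response for them. For any other requester, (2) is nondecreasing in $d_r$ and nonnegative at $d_r=\tau$. Let $t_r$ be the least positive distance at which it is nonnegative.

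Scan these requesters in nondecreasing order of $t_r$, and make $r$ a buyer if all earlier buyers are at distance at least $t_r$. A skipped requester has $d_r<t_r$ and prefers to decline. A buyer $r$ is at distance at least $t_r$ from earlier buyers and at least $t_{r'}\ge t_r$ from each later buyer $r'$. Hence (2) is nonnegative for him. ∎

**Proof of Lemma 2.** By (2), each buyer in equilibrium pays at most $p_rX_r(\mathcal M,d_r)$.

Conversely, make offers only to the members of $\mathcal A$ for whom this quantity is positive, at price $\pi_r=\lambda p_rX_r(\mathcal M,d_r)/I_r(\mathcal M)$. Whoever accepts, the distance from $r$ to the nearest other buyer is at least $d_r$. Accepting is therefore strictly dominant. ∎

### B. Revenue Guarantees

The algorithms evaluate polynomially many candidates, each in polynomial time. It remains to prove the revenue bounds, for which we may assume that the benchmarks are positive.

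**Proof of Lemma 1.** There are at most $4g=c$ sets, each the image of a subset of $\mathcal M$.

Given $v$, choose $i$ so that $\mathcal M^i$ contains a supplier nearest to $v$. Put $\varphi(t)=D(v,P^t(\mathcal M^i))$ and $h=\min\{\tau-1,D(v,z)\}$. Then $\varphi(0)\le\tau-1$ and $\varphi(t+1)\le\varphi(t)+1$.

Call $D(u,z)$ the depth of $u$. Every user within $\tau-2$ hops of $v$ has depth in
$$J=[D(v,z)-\tau+2,\ D(v,z)+\tau-2],$$
an interval of $g$ integers. Choose $0\le t<2g$ with $\min J+t\equiv(1-i)g\pmod{2g}$. Then no member of $\mathcal M^i$ has depth in $J+t$.

If $s\in\mathcal M^i$ and $P^t(s)\ne z$, then $P^t(s)$ has depth $D(s,z)-t\notin J$. Its distance from $v$ is thus at least $\tau-1$. It follows that $\varphi(t)\ge h$.

Take the first time at which $\varphi\ge h$. Either this is time $0$, or $\varphi$ equals $h$ there. In both cases $h\le\varphi\le\tau-1$. ∎

**Proof of Theorem 5.** Let $p^*$ be a price attaining OPT, which we may take to be one of the valuations. Put $\mathcal R^*=\{r:p_r\ge p^*\}$, $T=\mathrm{OPT}/p^*$ and $\hat{\mathcal M}=\hat{\mathcal M}_{p^*}$. Every feasible $\mathcal M$ has $\sum_{r\in\mathcal R^*}I_r(\mathcal M)\le T$, and for $\hat{\mathcal M}$ this sum is at least $(1-1/e)T$.

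For the first bound, pick $r\in\mathcal R^*$ with $I_r(\hat{\mathcal M})\ge(1-1/e)T/n$, and use $z=r$ as the root. By Lemma 1, every viewer in $\mathcal N_r(\hat{\mathcal M})$ is at distance exactly $\tau-1$ from some returned set. One returned set $\mathcal M$ therefore has $X_r(\mathcal M,1)\ge I_r(\hat{\mathcal M})/c$. The bound follows from $Q(\mathcal M)\ge p_rX_r(\mathcal M,1)$ and $0.99(1-1/e)>1/2$.

For the second bound, take $z_1,z_2$ at distance at least $2\tau-3$. Every user is at least $\tau-1$ hops from one of them. By Lemma 1 and averaging, one of the at most $2c$ sets returned for these roots satisfies
$$\sum_{r\in\mathcal R^*}X_r(\mathcal M,1)\ge\frac{(1-1/e)T}{2c}\ge\frac{T}{3.2c}.\tag{3}$$

For any feasible $\mathcal M$, let $F(\theta)$ be the sum of $I_r(\mathcal M)$ over those $r\in\mathcal R^*$ with $X_r(\mathcal M,1)\ge\theta I_r(\mathcal M)$. Then $F(\theta)\le T$ and $p^*\theta F(\theta)\le Q(\mathcal M)$. For every $\theta_0\in(0,1)$, we get
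$$\sum_{r\in\mathcal R^*}X_r(\mathcal M,1)=\int_0^1F(\theta)\,d\theta\le\theta_0T+\frac{Q(\mathcal M)}{p^*}\ln\frac1{\theta_0}.\tag{4}$$
With $\theta_0=1/(6.4c)$, inequalities (3) and (4) give $Q(\mathcal M)\ge\mathrm{OPT}/(6.4c\ln(6.4c))$. Finally, $0.99/6.4>1/7$. ∎

**Proof of Theorem 6.** Let $\hat W$ be the value of the selected pair. Consider a $\rho$-net $\mathcal A$ listed with root $z$. Each $r\in\mathcal A$ has $d_r\ge\rho+1$. If $v\in\mathcal N_r(\hat{\mathcal M})$ and $D(v,z)\ge\tau-1-\rho$, then Lemma 1 makes $v$ exclusive to $r$ under some returned set. Summing over the returned sets gives
$$\sum_{r\in\mathcal A}p_r\,\bigl|\{v\in\mathcal N_r(\hat{\mathcal M}):D(v,z)\ge\tau-1-\rho\}\bigr|\le c\hat W.\tag{5}$$
Fix a positive $w\in\{w_r\}$ and put $\kappa=c\hat W/w$.

*Local count.* If $r\in B(z,\rho+2)$, every $v\in\mathcal N_r(\hat{\mathcal M})$ satisfies
$$D(v,z)\ge(\tau+1)-(\rho+2)=\tau-1-\rho.$$
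By (5), the $\rho$-net of $\mathcal R_w\cap B(z,\rho+2)$ has at most $\kappa$ members. By maximality, the balls of radius $\rho$ around them cover that set. Induction from $|B(z,0)|=1$ yields
$$|\mathcal R_w\cap B(z,2j)|\le\kappa^j\qquad(z\in\mathcal U,\ 0\le j\le L-1).\tag{6}$$

*Global count.* Let $\rho=2L-2$, and let $\mathcal A$ be the $\rho$-net of $\mathcal R_w$. Take $z_1,z_2$ at distance at least $\Delta\ge2\tau+1-4L$. Every user is at distance at least $\tau+1-2L=\tau-1-\rho$ from one of them. Adding (5) for these two roots gives
$$\sum_{r\in\mathcal A}w_r\le2c\hat W.\tag{7}$$

*Summation.* If $L=1$, take the least positive $w$. Then $\mathcal A=\mathcal R_w$, and (7) gives $\sum_rw_r\le2c\hat W$.

If $L\ge2$, then (7) gives $|\mathcal A|\le2\kappa$, and so $|\mathcal R_w|\le2\kappa^L$ by (6). The $i$-th largest of the $w_r$ is therefore at most $c\hat W(2/i)^{1/L}$. Hence
$$\sum_rw_r\le c\hat W\,\frac{2^{1/L}}{1-1/L}\,n^{1-1/L}\le3c\hat W n^{1-1/L}.$$
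In both cases the theorem follows from $\sum_rw_r\ge(1-1/e)\mathrm{OPT}^+$ and $0.99(1-1/e)/3>1/5$. ∎

**Proof of Theorem 7.** For each viewer counted by $X_r(\mathcal M,d)$, fix a nearest member of $\mathcal M$. If this member is available, the viewer is also counted by $X_r(\mathcal M\cap\mathcal S,d)$. Thus
$$\mathbb E\,X_r(\mathcal M\cap\mathcal S,d)\ge\sigma X_r(\mathcal M,d).$$
Apply this to the sets singled out in the proof of Theorem 5 and to the pair attaining $\hat W$, none of which depends on $\mathcal S$. The modified algorithms do at least as well as these candidates after intersection with $\mathcal S$. For the logarithmic bound, apply (4) to $\mathcal M\cap\mathcal S$ with $\theta_0=\sigma/(6.4c)$ and take expectations. ∎

### C. The Lower-Bound Network

We need a network in which every user is a poor supplier, including the users on connecting paths.

Let $m$ and $k=\tau+1-m$ be integers with $3\le m\le k$. Let $\delta$ be an integer-valued metric on $\mathcal R$ with all distances at most $m$. For a vector $x$, write $x^+=\max\{x,0\}$ and $x^-=\max\{-x,0\}$.

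Let $\mathcal X$ be the set of $x\in\mathbb Z^{\mathcal R}$ such that
$$\sum_rx^-(r)\le k\quad\text{and}\quad x^+=\max\{0,\ h-\delta(a,\cdot),\ h'-\delta(a',\cdot)\}$$
for some *apexes* $a,a'\in\mathcal R$ and integer *heights* $0\le h,h'\le m$. Join two vectors when their $\ell_\infty$-distance is 1. This graph has at most $(m+1)^2n^2(n+1)^k$ vertices. It contains the zero vector and the vectors
$$e_r=m-\delta(r,\cdot),\qquad f_r=-k\mathbf 1_{\{r\}}.$$

**Lemma 3.** *The graph $\mathcal X$ is connected, and for all $x\in\mathcal X$ and $a,r\in\mathcal R$:*

1. $D(x,f_r)=\|x-f_r\|_\infty\le k+x^+(r)$;
2. $D(e_a,f_r)=\tau+1-\delta(a,r)$;
3. $D(e_a,e_r)=\delta(a,r)$.

*Proof.* Graph distance is at least $\ell_\infty$-distance.

For part 1, move every coordinate of $x$ that differs from $f_r$ one unit toward it. This lowers each positive height by one. Only coordinate $r$ can gain negative mass, and it gains at most one unit. If another coordinate is negative, that coordinate loses one unit. Otherwise all negative mass lies at $r$ and is at most $k$. The new vector is thus in $\mathcal X$, and repeating the step reaches $f_r$ in $\|x-f_r\|_\infty$ steps. The inequality holds because all coordinates of $x$ lie in $[-k,k]$.

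For part 2, coordinate $r$ of $e_a-f_r$ equals $k+m-\delta(a,r)\ge k$, while the other coordinates lie in $[0,m]$. Now apply part 1.

For part 3, use apexes $a,r$, heights $m-t$ and $m-\delta(a,r)+t$, and no negative part, for $t=0,\dots,\delta(a,r)$. Consecutive vectors differ by at most one in each coordinate. By the triangle inequality, the first is $e_a$ and the last is $e_r$. Coordinate $a$ gives the matching lower bound. ∎

Take the strong product of $\mathcal X$ with a path on $\{-k,\dots,k\}$. Distance in a strong product is the maximum of the distances in the factors, so the diameter is at least $2k$. Let $N$ be the number of vertices of the product.

Place requester $r$ at $(e_r,0)$. Replace $(f_r,0)$ by a clique of $Z$ copies, each with the original neighbors, and call it the *crowd* of $r$. Distances between distinct original vertices are unchanged. Lemma 3 gives three facts:

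- Each requester is already visible to every crowd except his own.
- The user $(0,0)$ is at distance $k\le\tau-2$ from every crowd.
- A user with first component $x$ is within $k+x^+(r)$ hops of every member of the crowd of $r$.

Call a buyer *captive* if some member of his crowd is exclusive to him. With unit valuations and $Z=nN$, we have $\mathrm{OPT}\ge nZ$ and
$$W(\mathcal A,\mathcal M)\le Z\cdot(1+\text{number of captive buyers}).\tag{8}$$

The empty supplier set earns nothing. Otherwise, choose any supplier, let $a,a'$ be apexes of its first component, and put $\delta_r=\min\{\delta(a,r),\delta(a',r)\}$. The crowd of $r$ is within $k+m-\delta_r=\tau+1-\delta_r$ hops of $\mathcal M$. An exclusive viewer is at least $\tau-d_r$ hops from $\mathcal M$. Hence every captive buyer satisfies
$$d_r\ge\delta_r-1.\tag{9}$$

### D. Hardness Results

**Proof of Theorem 2.** Let $K=n/2$, $\mathcal R=[K]\times\{1,2\}$, $m=3$ and $k=\tau-2$. Set $\delta=1$ within each pair $\{(i,1),(i,2)\}$ and $\delta=3$ between pairs.

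We add a third factor $\mathcal Y$ to the strong product. It is the Cartesian product of the $(\tau-3)$-dimensional hypercube with the complete graph on $2K$ vertices minus a perfect matching. Its diameter is $\tau-1$, and each vertex $y$ has exactly one vertex $\bar y$ at that distance. Let $N$ now count the vertices of the threefold product, and choose distinct $y_1,\dots,y_K\in\mathcal Y$.

Place each requester $r$ at $(e_r,0,y_1)$. Put $\eta=1/(N+1)$ and $Z=nN/\eta$.

- Requester $(i,1)$ has valuation $\eta$ and a crowd of size $Z$ at $(f_{(i,1)},0,y_i)$.
- Requester $(i,2)$ has valuation 1 and no crowd.

Again, each requester is already visible to all crowds of other requesters. The diameter is at least $2\tau-4$. The supplier $(0,0,y_1)$ is within $\tau-1$ hops of all crowds, so $\mathrm{OPT}\ge K\eta Z$.

Consider an equilibrium with supplier $(x,j,y)$ and price $p$. A buyer who is not captive pays at most $N$. If $p>\eta$, the requesters $(i,1)$ pay nothing by (2), and the revenue is at most $nN=\eta Z$.

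Suppose $p\le\eta$. Call pair $i$ *ordinary* if it contains neither apex of $x$ and $y_i\ne\bar y$. All but at most three pairs are ordinary, and $x^+$ vanishes on each ordinary pair.

For such a pair, the user $(f_{(i,2)},0,\bar y)$ is exactly $\tau-1$ hops from the supplier and $\tau+1$ hops from requester $(i,2)$. This requester therefore always has an exclusive viewer. His bill is at most $\eta N<1$, so he buys. The crowd of his neighbor $(i,1)$ is within $\tau-2$ hops of the supplier, so $(i,1)$ is not captive.

There are thus at most three captive buyers, and the revenue is at most
$$nN+3\eta Z=4\eta Z\le8\,\mathrm{OPT}/n.\qquad∎$$

**Proof of Theorem 3.** Use the network of Appendix C with $m=2L-1$ and $k=\tau+2-2L$. Since $2\le L\le\lceil\tau/4\rceil$, we have $3\le m\le k$. The definition of $L$ gives $\Delta\le2\tau+4-4L=2k$, so the diameter is at least $\Delta$.

Let $\mathcal R=[K]^L$. For two words that first differ at position $i$, set $\delta=2(L-i)+1$. This is an ultrametric bounded by $m$.

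Given an apex $a$, group the words other than $a$ by their first position of disagreement with $a$ and by their letter at that position. Together with $\{a\}$, this gives $L(K-1)+1$ cells. Distinct words $r,r'$ in one cell satisfy $\delta(r,r')\le\delta(a,r)-2$. By (9), each cell contains at most one captive buyer with $\delta_r=\delta(a,r)$.

Counting both apexes, there are at most $2L(K-1)+2\le2LK-1$ captive buyers. By (8) and Lemma 2, the revenue is at most $2LKZ\le2L\cdot\mathrm{OPT}/n^{1-1/L}$. ∎

**Proof of Theorem 4.** Zuckerman [12] proved that, for every fixed $\epsilon>0$, it is NP-hard to approximate the independence number $\beta$ of a $K$-vertex graph $H$ within $K^{1-\epsilon}$.

Let $\mathcal R$ consist of $K$ copies of the vertex set of $H$, so that $n=K^2$. Within a copy, set $\delta=1$ for adjacent vertices and $\delta=2$ for distinct nonadjacent vertices. Between copies, set $\delta=3$. This is a metric. For fixed $\tau\ge5$, the network of Appendix C with $m=3$ can be built in polynomial time.

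Hire $(0,0)$, and let $\mathcal A$ consist of a maximum independent set in each copy. Every crowd is $\tau-2$ hops from the supplier and every buyer has $d_r\ge2$. Hence $W\ge K\beta Z$.

Conversely, take any $\mathcal A$ and $\mathcal M$. Outside the at most two copies containing the apexes, (9) forces the captive buyers in each copy to be independent. By (8),
$$W\le(K\beta+2K+1)Z\le4K\beta Z.$$

By Lemma 2, the supremum of the revenue is $\max W$. Approximating it within $n^{1/2-\epsilon}$ would therefore approximate $\beta$ within $4K^{1-2\epsilon}$, which is at most $K^{1-\epsilon}$ for large $K$. ∎
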